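# The size-change principle for incrementally typed rewriting in λΠ: one inner overlap is enough to loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a rewrite system of the λΠ-calculus *incremental* if its rules can be added one at a time, both sides of each rule being typed with the earlier rules only, and confluence holding at every step. We construct a left-linear incremental system that satisfies the size-change principle, with partial applications counted as calls, and yet does not terminate. It has a single critical pair, and its last rule rewrites one constant to another. We then prove that an overlap below the root is the only obstacle: without one, every left-linear incremental system satisfying the size-change principle terminates on typable terms.

## 1 Introduction

The Size-Change Termination principle (SCT) of Lee, Jones and Ben-Amram [9] follows the arguments of a program along its calls. Wahlstedt [13] used it to prove weak normalization in Martin-Löf's type theory, for orthogonal definitions by matching on free constructors.

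Blanqui and Genestier [5] combined it with the Computability Closure [3]. They obtain strong normalization in the λΠ-calculus modulo rewriting, and they allow constructors to have rules of their own. They also remark that their closure condition comes down, in essence, to the well-typedness of right-hand sides.

The full development, with Hermant [6], also allows partial applications in right-hand sides. Its typing condition, however, is stratified: the types of the symbols used to define $f$ must be typable with symbols strictly below $f$. Hence $f$ cannot call a symbol whose type mentions $f$.

There is a natural candidate to replace stratification. A type-checker reading a file checks each rule with the rules it has already accepted, and it can require confluence each time. No rule then takes part in its own justification. Is SCT sound for such *incremental* systems?

We show that the answer, for left-linear systems, depends on where the rules overlap.

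- **It is no in general** (Theorem 4). We give seven orthogonal, terminating rules such that adding the rule $\mathtt b\longrightarrow\mathtt 0$ keeps the system incremental, keeps SCT, and destroys termination. The example exploits the feature added in [5], namely constructors defined by rules.
- **It is yes if all overlaps are at the root** (Theorem 6). No stratification of the symbols is needed. Neither of the two conditions defining incrementality can be replaced by the same condition on the final system alone (Proposition 5).

The example contradicts neither [5], whose closure only admits fully applied calls, nor [6]. It shows how far their typing condition can be relaxed. Theorem 6 covers systems that the criterion of [6] rejects, but does not subsume that criterion, which accepts inner overlaps and non-linear rules.

## 2 The λΠ-calculus modulo rewriting

We use the syntax of [5]. The signature is finite. Its *symbols* are type constants $D$ (at least one), definable type-level symbols $F$, and object-level symbols $f$.

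$$
\begin{array}{rl}
\text{kinds} & K ::= \mathrm{Type}\mid (x:U)\to K\\
\text{type-level terms} & T,U ::= \lambda x:U.\,T\mid (x:U)\to T\mid U\,t\mid D\mid F\\
\text{objects} & t,u ::= x\mid \lambda x:U.\,t\mid t\,u\mid f
\end{array}
$$

From now on, $f$ and $g$ range over all symbols. Each has a closed type or kind
$$\tau(f)=(x_1:T_1)\to\dots\to(x_m:T_m)\to U,$$
where $U$ is not a product, and $m$ is its arity. The term $f\,\bar t$ is *saturated* if $|\bar t|=m$, and *partial* if $|\bar t|<m$. We write $T_j[\bar t]$ and $U[\bar t]$ for the result of substituting $\bar t$ for $\bar x$.

An object-level symbol is a *constructor* if $U$ and all the $T_j$ are saturated applications of type constants. *Patterns* are built from variables by saturated applications of constructors.

A *rule* has the form $f\,\bar p\longrightarrow r$. Here $f\,\bar p$ is saturated, $f$ is not a type constant, the $p_j$ are patterns, and the free variables of $r$ occur in $\bar p$. The symbol $f$ may be a constructor. A *subpattern* is a non-variable pattern occurring in some $p_j$ of some rule. The system has an *inner overlap* if a subpattern and a left-hand side have a common instance.

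Let $\mathcal R=(\rho_1,\dots,\rho_n)$ be a list of rules. We write $\longrightarrow_k$ for reduction by $\beta$ and $\rho_1,\dots,\rho_k$, and $\equiv_k$ for the associated conversion. The relation $\vdash_k$ is LF typing modulo $\equiv_k$, in which $f$ has type $\tau(f)$ provided that $\tau(f)$ has a sort. We omit the index when $k=n$. Confluence always refers to all terms, typable or not.

We use substitution and inversion of typing freely, together with the following standard consequences of confluence [3, 4]:

- convertible products have convertible domains and codomains;
- types are unique up to conversion, and $\beta$ preserves typing;
- in a typable term $f\,\bar t$, the argument $t_j$ has type $T_j[\bar t]$ for $j\le m$.

We also use the fact that a weakly orthogonal system (left-linear, with only trivial critical pairs) is confluent together with $\beta$ [11].

## 3 The Size-Change Termination principle

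As in [6], partial applications count as calls.

**Definition 1 (SCT).** A *call* in a term is an occurrence of a symbol $g$ together with the arguments $\bar u$ to which it is applied, up to its arity. Occurrences in type annotations are included.

For each rule $f\,\bar p\longrightarrow r$ and each call $g\,\bar u$ in $r$, the *call graph* has an edge from $f$ to $g$, labelled with a matrix. Its entry $(i,j)$ is $-1$ if $u_j$ is a pattern occurring strictly inside $p_i$, and $0$ if $u_j=p_i$. It is $\infty$ otherwise, in particular if $u_j$ is missing.

The system *satisfies SCT* if every infinite path has, from some point on, a thread of finite entries $(i_0,i_1),(i_1,i_2),\dots$ in its successive matrices, infinitely many of which are $-1$.

By [9], this is equivalent to the test on idempotent loop matrices used in [6]. Our examples also pass the stricter test of [5], which inspects all loop matrices.

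## 4 Incremental systems

Let $l=f\,\bar p$ be a linear left-hand side, and put $U_l=U[\bar p]$. The context $\Delta_l$ declares the variables of $l$ from left to right with their expected types. That is, if $x$ is the $j$-th argument of a subterm $g\,\bar q$ of $l$, it gets the $j$-th domain of $\tau(g)$, instantiated with $\bar q$.

**Definition 2 (Incremental system).** A left-linear list $\mathcal R$ is *incremental* if, for every rule $\rho_i=(l\longrightarrow r)$:

- **(I1)** $\Delta_l\vdash_{i-1}l:U_l$ and $\Delta_l\vdash_{i-1}r:U_l$;
- **(I2)** $\longrightarrow_i$ is confluent.

This is close to the way Saillard builds global contexts [12]. The rules of different symbols may be interleaved, and a symbol may occur in types before it receives its rules.

**Lemma 3.** *Let $\mathcal R$ be left-linear. If $\longrightarrow$ is confluent and $\Delta_l\vdash r:U_l$ for every rule $l\longrightarrow r$, then $\longrightarrow$ preserves typing. In particular, incremental systems preserve typing.*

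*Proof.* It suffices to consider a rule applied at the root [4, Section 3]. If $l\gamma$ is typable, every argument in it has its expected type. So $\gamma$ is a well-typed substitution for $\Delta_l$, and $r\gamma$ has type $U_l\gamma$. Up to conversion, this is the only type of $l\gamma$. ∎

## 5 A non-terminating incremental system

It is well known that an equation $A\equiv A\to B$ makes self-application typable (see [10]). Our aim is to obtain such an equation from the very loop that it makes typable, while never using it to type a rule. In Dedukti-style syntax, the system is the following.

```
Nat : Type.     0 : Nat.     S : Nat -> Nat.
def a : Nat.    def b : Nat.
def T : Nat -> Type.
def h : Nat -> Nat.
def fold   : (n : Nat) -> T (S a) -> T (h n).
def unfold : (n : Nat) -> T (h n) -> T (S a).
def d : T a -> Nat.

(;1;) [n] T (S n)    --> T n -> Nat.
(;2;) []  h b        --> a.
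(;3;) []  h 0        --> S a.
(;4;) [x] fold 0 x   --> x.
(;5;) [x] unfold 0 x --> x.
(;6;) [x] d x        --> S (unfold b x x).
(;7;) []  a          --> d (fold b d).
(;8;) []  b          --> 0.
```

**Theorem 4.** *This system is left-linear and incremental, satisfies SCT, and has exactly one critical pair. Its first seven rules are orthogonal and terminate on the terms that they make typable. With the eighth rule, the term $\mathtt a:\mathtt{Nat}$ has no normal form.*

*Proof.* *Typing.* The declarations and all left-hand sides are typable without any rule. So are the right-hand sides of rules 1, 2, 3 and 8. Rules 4 and 5 only need $\mathtt{T\,(h\,0)}\equiv\mathtt{T\,(S\,a)}$, which rule 3 provides. Rules 1 and 2 give
$$\mathtt{T\,(S\,a)}\equiv_2\mathtt{T\,a}\to\mathtt{Nat},\qquad \mathtt{T\,(h\,b)}\equiv_2\mathtt{T\,a}.$$
Hence, for $x:\mathtt{T\,a}$, the term $\mathtt{unfold\ b}\ x$ has type $\mathtt{T\,a}\to\mathtt{Nat}$, which types rule 6. Likewise $\mathtt d$ has type $\mathtt{T\,(S\,a)}$, so $\mathtt{fold\ b\ d}$ has type $\mathtt{T\,a}$, which types rule 7.

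*SCT.* Among defined symbols, $\mathtt h$ calls $\mathtt a$; $\mathtt a$ calls $\mathtt d$, $\mathtt{fold}$ and $\mathtt b$; $\mathtt d$ calls $\mathtt{unfold}$ and $\mathtt b$; and $\mathtt T$ calls itself. The only cycle is the last call, whose matrix is $(-1)$.

*The loop.* Let $\Omega=\mathtt{d\,(fold\ b\ d)}$. Then $\mathtt a\longrightarrow\Omega$ and, by rules 6, 8, 5 and 4,
$$\Omega\longrightarrow \mathtt{S\,(unfold\ b\ (fold\ b\ d)\ (fold\ b\ d))}\longrightarrow^*\mathtt S\,\Omega .$$
Thus $\mathtt a\equiv\mathtt{S\,a}$, by a conversion that does not use rule 2.

*Confluence.* The only overlap is that of rule 8 inside rule 2. So every proper prefix of the list is orthogonal, and so is the system $\mathcal R^-$ obtained by deleting rule 2. In $\mathcal R^-$ we have
$$\mathtt{h\,b}\longrightarrow\mathtt{h\,0}\longrightarrow\mathtt{S\,a}\equiv\mathtt a.$$
Therefore $\mathcal R$ and $\mathcal R^-$ have the same conversion. Two convertible terms have a common reduct for $\mathcal R^-$, hence for $\mathcal R$.

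Finally, if $v$ were a normal form of $\mathtt a$, then $v$ and $\mathtt S\,v$ would be distinct convertible normal forms, contradicting confluence. The termination of the first seven rules is an instance of Theorem 6 below. ∎

The stratification of [6] fails at rule 7, since $\mathtt a$ occurs in the type of $\mathtt d$. That criterion therefore already rejects the terminating seven-rule system. Nor does it help to $\eta$-expand the partial application of $\mathtt d$: the annotation in $\lambda x:\mathtt{T\,a}.\,\mathtt d\,x$ makes rule 7 loop by itself.

**The rules for integers suffice.** Replace $\mathtt b$ everywhere by $\mathtt{pred\,(succ\,0)}$, for two new unary constructors of $\mathtt{Nat}$. Replace rule 8 by the two rules used in [5] to motivate defined constructors:

```
[x] succ (pred x) --> x.      [x] pred (succ x) --> x.
```

The proper prefixes are still orthogonal, and $\mathcal R^-$ is weakly orthogonal. By the same proof, the system is incremental, satisfies SCT, and stops terminating at its last rule.

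**Type-checking can become undecidable.** Add a symbol $\mathtt V:\mathtt{Nat}\to\mathrm{Type}$, a first rule $\mathtt V\,(\mathtt S\,n)\longrightarrow(\mathtt V\,n\to\mathtt V\,n)$, and a constant $\mathtt Q:\mathtt{V\,a}\to\mathrm{Type}$. The system remains incremental and satisfies SCT. After the last rule, $\mathtt{V\,a}\equiv\mathtt{V\,a}\to\mathtt{V\,a}$. So every closed pure λ-term, annotated with $\mathtt{V\,a}$, has type $\mathtt{V\,a}$. For two such terms, confluence shows that $y:\mathtt Q\,t\vdash y:\mathtt Q\,u$ holds exactly when the underlying pure terms are $\beta$-convertible.

Inner overlaps are not needed if (I1) or (I2) is only required of the final system. With a new symbol $\mathtt w:\mathtt{Nat}$, consider:

```
[n] T (S n) --> T n -> Nat.
[]  w       --> a.
[]  w       --> S a.
[x] d x     --> S (x x).
[]  a       --> d d.
```

**Proposition 5.** *With or without the two rules for $\mathtt w$, this left-linear system has no inner overlap, satisfies SCT, is confluent and preserves typing, but $\mathtt a$ does not terminate. With these two rules, it satisfies (I1). Without them, it satisfies (I2), and also (I1) with $\vdash$ in place of $\vdash_{i-1}$.*

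*Proof.* The only cycle of calls is again that of $\mathtt T$. We have $\mathtt a\longrightarrow\mathtt{d\,d}\longrightarrow\mathtt{S\,(d\,d)}$, so $\mathtt a$ does not terminate and $\mathtt a\equiv\mathtt{S\,a}$. This equation types the last two rules. When the rules for $\mathtt w$ are present, they provide it in advance.

Without $\mathtt w\longrightarrow\mathtt{S\,a}$ the system is orthogonal, and that rule does not change the conversion of the final system. Confluence follows as in Theorem 4, and Lemma 3 applies. ∎

## 6 Systems without inner overlaps

**Theorem 6.** *Let $\mathcal R$ be a left-linear incremental system with no inner overlap. If $\mathcal R$ satisfies SCT, then $\longrightarrow$ terminates on every typable term.*

The usual computability argument is circular here. To show that $\mathtt a$ is computable we must interpret $\mathtt{T\,a}$, and for this we must know that $\mathtt a$ does not unfold to $\mathtt{S\,(S\,\cdots)}$.

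We break the circle one rule at a time. We replace the last rule by an *oracle*, which returns the true result if it is finite and an inert constant otherwise. By induction, types can be interpreted in the presence of the oracle. The last rule was typed without itself, so its right-hand side is meaningful in that interpretation. SCT then shows that the oracle withholds nothing on the arguments that matter.

Throughout this section, $\mathcal R$ satisfies the hypotheses of the theorem.

### 6.1 Models

A *$k$-model* consists of:

- a set of extra constants, at object or type level, which we do not count as symbols;
- an equivalence $\approx$ on closed objects, and on closed type-level terms, built with these constants;
- a set of closed saturated constructor applications, called *rigid*.

These terms need not be typable. We say that $f\,\bar t$ *matches* a rule $f\,\bar p\longrightarrow r$ if $\bar t\approx\bar p\gamma$ for some closed $\gamma$. There are four axioms, the first three of which are as follows.

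- **(M1)** $\approx$ contains $\equiv_k$. Replacing a closed subterm by an equivalent one yields an equivalent term.
- **(M2)** Whether $c\,\bar t$ is rigid depends only on $c$ and the classes of $\bar t$. Closed instances of subpatterns of $\mathcal R$ are rigid. Closed instances of left-hand sides of $\mathcal R$ are not.
- **(M3)** Equivalent rigid terms have the same head and equivalent arguments. If $(x:B)\to C\approx(x:B')\to C'$, then $B\approx B'$ and $C[u]\approx C'[u]$ for all closed $u$. A saturated application of a type constant is not equivalent to a product.

*Finite* objects are defined inductively, together with their *trees*. An object equivalent to no rigid term is finite, and its tree is a leaf $\bullet$. If $t\approx c\,\bar t$, with $c\,\bar t$ rigid and all $t_j$ finite, then $t$ is finite, and its tree is $c$ applied to the trees of $\bar t$. By (M2), (M3) and linearity, the tree of a finite object determines whether it is equivalent to an instance of a given subpattern.

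*Well-founded* types $A$ are also defined inductively, together with sets $|A|$ of closed objects.

- If $A$ is equivalent to no product, it is well-founded, and $|A|$ is the set of finite objects.
- If $A\approx(x:B)\to C$, with $B$ well-founded and $C[u]$ well-founded for all $u\in|B|$, then $A$ is well-founded, and
$$|A|=\{t\mid t\,u\in|C[u]|\text{ for all }u\in|B|\}.$$

The stage at which $A$ enters this definition is its ordinal *rank*. By (M1) and (M3), all these notions are well defined and invariant under $\approx$. We extend well-foundedness and $|\cdot|$ to closed kinds by the product clause, starting from the well-founded kind $\mathrm{Type}$, with $|\mathrm{Type}|$ the set of well-founded types.

An object $t$ is *harmless* if $t\,\bar u$ is finite for every sequence $\bar u$ of closed objects. By induction on ranks, it then belongs to $|A|$ for every well-founded type $A$. A type-level term is *harmless* if it is well-founded. The last axiom is:

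- **(M4)** A closed saturated term $f\,\bar t$ that is not rigid and matches none of $\rho_1,\dots,\rho_k$ is harmless.

Write $\gamma\models\Gamma$ if $A\gamma$ is well-founded and $x\gamma\in|A\gamma|$ for all $x:A$ in $\Gamma$. A $k$-model is *adequate* if, whenever $\Gamma\vdash_k t:A$ and $\gamma\models\Gamma$, either $A=\mathrm{Kind}$ and $t\gamma$ is well-founded, or $A\gamma$ is well-founded and $t\gamma\in|A\gamma|$.

**Lemma 7.** *A $k$-model is adequate if $f\in|\tau(f)|$ for every head $f$ of a rule among $\rho_1,\dots,\rho_k$ such that $\tau(f)$ is well-founded.*

*Proof.* The other symbols have the same property. Indeed, consider a saturated $f\,\bar t$ with $t_j\in|T_j[\bar t]|$ for all $j$. If it is rigid, then $f$ is a constructor, so the $t_j$ are finite, and $f\,\bar t$ is finite as required. Otherwise it is harmless by (M4).

Now proceed by induction on typing derivations. The rule for symbols has just been treated. Variables, weakening, products and applications follow from the definitions. Abstractions and conversions follow from (M1), noting that convertible kinds have equally many products, with convertible domains. ∎

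### 6.2 Replacing a rule by an oracle

Fix a $(k+1)$-model $M$, and an ordinal $\kappa$ above all its ranks. We build a $k$-model $M'$.

Its extra constants are $\langle t\rangle$ for each class of objects of $M$, and $\langle T\rangle_\alpha$ for each class of type-level terms of $M$ and each $\alpha\le\kappa$. The map $\pi$, from terms of $M'$ to terms of $M$, replaces each of these constants by a fixed representative of its class. A closed term $c\,\bar t$ is rigid in $M'$ if $c\,\pi\bar t$ is rigid in $M$.

In the other direction, we define by recursion on trees and on $\alpha$:
$$
{\uparrow}t=\begin{cases}c\ {\uparrow}t_1\cdots{\uparrow}t_m&\text{if $t$ is finite and $t\approx c\,\bar t$ with $c\,\bar t$ rigid,}\\ \langle t\rangle&\text{otherwise;}\end{cases}
$$
$$
{\uparrow}_\alpha T=\begin{cases}(x:{\uparrow}_\beta B)\to\langle\lambda x:B.\,C\rangle_\beta\,x&\text{if $T\approx(x:B)\to C$ is well-founded of rank $\beta<\alpha$,}\\ \langle T\rangle_\alpha&\text{otherwise.}\end{cases}
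$$
In the second definition, the product is chosen once for each class. We write ${\uparrow}T$ for ${\uparrow}_\kappa T$. These terms depend only on the classes of $t$ and $T$, and we have $\pi{\uparrow}t\approx t$ and $\pi{\uparrow}_\alpha T\approx T$.

An *oracle step* rewrites a closed subterm in one of three ways.

- **(O1)** $f\,\bar t\rightsquigarrow{\uparrow}\pi(f\,\bar t)$, if $f\,\bar t$ is saturated and, in $M$, the term $f\,\pi\bar t$ is not rigid and matches none of $\rho_1,\dots,\rho_k$.
- **(O2)** $t\,u\rightsquigarrow{\uparrow}\pi(t\,u)$, if $t$ is rigid or is a constant $\langle v\rangle$.
- **(O3)** $\langle T\rangle_\alpha\,u\rightsquigarrow{\uparrow}_\alpha(T\ \pi u)$.

The equivalence $\approx'$ of $M'$ is the conversion generated by $\longrightarrow_k$ and $\rightsquigarrow$.

**Lemma 8.** *$M'$ is a $k$-model, and $t\approx'u$ implies $\pi t\approx\pi u$. All the terms ${\uparrow}t$ and ${\uparrow}_\alpha T$ are harmless in $M'$.*

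*Proof.* We first show that ${\longrightarrow_k}\cup{\rightsquigarrow}$ is confluent. The relation $\longrightarrow_k$ is confluent by (I2), or by the confluence of $\beta$ if $k=0$. Extra constants do not affect this: encode each one by a fresh variable $z$, or by $D\,z$ at type level.

Each step from a closed term preserves the class of its image under $\pi$. An oracle redex is a closed application of a symbol or constant to some arguments. Both its being a redex and its contractum depend only on its head and on the classes of the images of its arguments. So both are unchanged by a step inside an argument.

Any other redex contained in an oracle redex lies inside an argument, by the side conditions and (M2). In particular, two diverging oracle steps can be joined in at most one step each, so $\rightsquigarrow$ is confluent.

Moreover, no oracle redex occurs at a non-variable position of an instance of the left-hand side of $\rho_i$, for $i\le k$. Such a position holds a partial application, an instance of a subpattern, or the instance itself. A closed instance of a subpattern is rigid, and the instance itself is excluded by the condition of (O1).

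Now let $t$ reduce to $t_1$ by contracting a set of disjoint oracle redexes, and let $t\longrightarrow_k t_2$. There are two cases.

- The latter step takes place inside one of these oracle redexes. Then $t_2$ reduces to $t_1$ by contracting disjoint oracle redexes.
- It does not. By left-linearity, it can still be performed in $t_1$, giving some $t_3$. The oracle redexes are closed, so their copies in $t_2$ are unchanged and disjoint. Contracting them gives $t_3$.

Hence $\longrightarrow_k^*$ and $\rightsquigarrow^*$ commute. The union of two commuting confluent relations is confluent, by the Hindley–Rosen lemma [1].

It follows that $t\approx'u$ implies $\pi t\approx\pi u$. Axiom (M1) is clear, and (M2) is inherited from $M$. Rigid terms and products only reduce in their components, and steps are stable under substitution. A saturated $D\,\bar t$ reduces to the normal form $\langle D\,\pi\bar t\rangle_\kappa$. With confluence, this gives (M3).

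Each ${\uparrow}t$ is finite by construction, and $({\uparrow}t)\,u\rightsquigarrow{\uparrow}(t\ \pi u)$. So ${\uparrow}t$ is harmless. Each ${\uparrow}_\alpha T$ is well-founded, by induction on $\alpha$ using (O3).

For (M4), let $f\,\bar t$ be saturated and not rigid, and suppose that it matches none of $\rho_1,\dots,\rho_k$ in $M'$. If (O1) applies to it, it is harmless by the previous paragraph. Otherwise, all reductions from a term $f\,\bar t\,\bar u$ take place in the arguments. Such a term is then equivalent neither to a rigid term nor to a product, so $f\,\bar t$ is harmless again. ∎

### 6.3 Removing the oracle

Assume in this subsection that $M'$ is adequate, and write $|A|'$ for its interpretation. We single out the terms on which $M'$ and $M$ agree. For each well-founded type $A$ of $M'$, define $\|A\|\subseteq|A|'$ by induction on the rank.

- If $A$ is equivalent to no product, then $t\in\|A\|$ when $t$ and $\pi t$ are finite and have the same tree.
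- If $A\approx'(x:B)\to C$, then $t\in\|A\|$ when $t\in|A|'$ and $t\,u\in\|C[u]\|$ for all $u\in\|B\|$.

By the same induction, call $A$ *faithful* in either of two cases:

- neither $A$ nor $\pi A$ is equivalent to a product;
- $A\approx'(x:B)\to C$, with $B$ faithful and $C[u]$ faithful for all $u\in\|B\|$.

Let $\|\mathrm{Type}\|$ be the set of faithful types, and extend $\|\cdot\|$ to well-founded kinds by the product clause. These notions are invariant under $\approx'$.

**Lemma 9.** *Let $A$ be a well-founded type of $M'$.*

1. *If $t\in\|A\|$, then ${\uparrow}\pi t\in\|A\|$.*
2. *If $v$ is a harmless object of $M$, then ${\uparrow}v\in\|A\|$.*
3. *If $A$ is faithful, then $\pi A$ is well-founded, $\pi$ maps $\|A\|$ into $|\pi A|$, and ${\uparrow}$ maps $|\pi A|$ into $\|A\|$.*
4. *If $T$ is well-founded in $M$, of rank below $\alpha$, then ${\uparrow}_\alpha T$ is faithful.*

*Proof.* We prove 1–3 by induction on the rank of $A$. If $A$ is equivalent to no product, they hold because ${\uparrow}v$ has the tree of $v$ whenever $v$ is finite. So let $A\approx'(x:B)\to C$. By Lemma 8, every ${\uparrow}v$ belongs to $|A|'$. Claims 1 and 2 follow from the induction hypothesis and
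$$({\uparrow}v)\,u\approx'{\uparrow}(v\ \pi u).\tag{$*$}$$

For 3, the type $\pi B$ is well-founded by induction. Let $w\in|\pi B|$. Then ${\uparrow}w\in\|B\|$, so $C[{\uparrow}w]$ is faithful, and its image, which is equivalent to $(\pi C)[w]$, is well-founded. Hence $\pi A$ is well-founded.

If $t\in\|A\|$, then $(\pi t)\,w\approx\pi(t\ {\uparrow}w)\in|(\pi C)[w]|$ for every such $w$. So $\pi t\in|\pi A|$.

If $v\in|\pi A|$ and $u\in\|B\|$, then $\pi u\in|\pi B|$, so $v\ \pi u\in|\pi(C[u])|$. By $(*)$ and induction, $({\uparrow}v)\,u\in\|C[u]\|$. So ${\uparrow}v\in\|A\|$.

We prove 4 by induction on $\alpha$. It is clear if $T$ is equivalent to no product. Let $T\approx(x:B)\to C$ have rank $\beta<\alpha$. Then ${\uparrow}_\beta B$ is faithful. If $u\in\|{\uparrow}_\beta B\|$, then $\pi u\in|B|$ by 3, so $C[\pi u]$ has rank below $\beta$. Thus $\langle\lambda x:B.\,C\rangle_\beta\,u\approx'{\uparrow}_\beta(C[\pi u])$ is faithful. ∎

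Let $f$ be typable in $\vdash_k$. Call a closed saturated term $f\,\bar t$ of $M'$ *admissible* if $t_j\in\|T_j[\bar t]\|$ for all $j$. Call it *good* if, in addition, $f\,\bar t\in\|U[\bar t]\|$. These sets are defined, successively, because $M'$ is adequate.

**Lemma 10.** *Let $\Gamma\vdash_k t:A$, where $t$ is not a kind, and let $x\gamma\in\|B\gamma\|$ for all $x:B$ in $\Gamma$. Suppose that, for every call $g\,\bar u$ in $t$ and every closed extension $\theta$ of $\gamma$ to the bound variables, all admissible terms $g\,(\bar u\theta)\,\bar w$ are good. Then $t\gamma\in\|A\gamma\|$.*

*Proof.* We use induction on $t$ and inversion of typing. By the adequacy of $M'$, all the types involved are well-founded and all the required memberships in $|\cdot|'$ hold. Conversions by $\equiv_k$ do not change $\|\cdot\|$.

If $t$ is a call $g\,\bar u$, then $u_j$ has type $T_j[\bar u]$, so $u_j\gamma\in\|T_j[\bar u\gamma]\|$ by induction. Every admissible completion of $g\,\bar u\gamma$ is good by assumption, which is the claim.

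A variable is covered by the assumption on $\gamma$. An application that is not a call is covered by the induction hypothesis for its two immediate subterms. For an abstraction with domain $B$, apply the induction hypothesis to the body, extending $\gamma$ by an arbitrary $u\in\|B\gamma\|$, and use invariance under $\beta$. For a product, do the same, and also apply the induction hypothesis to $B$. ∎

**Lemma 11.** *Every admissible term is good.*

*Proof.* For admissible terms, put $f\,\bar t>g\,\bar v$ if there are a rule $f\,\bar p\longrightarrow r$ among $\rho_1,\dots,\rho_{k+1}$, a call $g\,\bar u$ in $r$, and a substitution $\theta$, such that $\bar t\approx'\bar p\theta$ and $\bar v$ begins with $\bar u\theta$.

By (I1), both sides of these rules are typable in $\vdash_k$. So if $p_j$ is not a variable, then $T_j[\bar p]\equiv_k D\,\bar w$ for some type constant $D$, and $t_j$ is finite. Consider a thread along a $>$-chain. From its first entry $-1$ onwards, it therefore carries finite objects. The sizes of their trees never increase, and they decrease at each $-1$. By SCT, $>$ is well-founded.

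We prove that $f\,\bar t$ is good by induction on $>$, with three cases according to the status of $f\,\pi\bar t$ in $M$.

*Case 1: it is rigid.* Then $f$ is a constructor. So each $t_j$ has the same finite tree as $\pi t_j$, and the same holds for $f\,\bar t$ and its image.

*Case 2: it matches $\rho_i=(l\longrightarrow r)$ for some $i\le k+1$.* Take $i$ minimal, and let $l=f\,\bar p$. We build, from left to right, a substitution $\gamma$ such that $\bar t\approx'\bar p\gamma$ and $x\gamma\in\|\Delta_l(x)\gamma\|$ for all $x$.

Once $p_1,\dots,p_{j-1}$ are treated, we have $T_j[\bar t]\approx'T_j[\bar p]\gamma$. If $p_j$ is a variable, map it to $t_j$. Otherwise $T_j[\bar t]$ is equivalent to an application of a type constant, so $t_j$ and $\pi t_j$ have the same tree. Since $\pi t_j$ is equivalent to an instance of $p_j$, so is $t_j$, and we extend $\gamma$ accordingly. For each variable $x$ of $p_j$, the objects $x\gamma$ and $\pi(x\gamma)$ have the same tree. This is what is required, because $\Delta_l(x)$ is an application of a type constant.

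Lemma 10 and the induction hypothesis now give $r\gamma\in\|U[\bar t]\|$. If $i\le k$, then $f\,\bar t\approx'r\gamma$, and we are done. If $i=k+1$, then (O1) applies. Since $\rho_{k+1}$ holds in $M$,
$$f\,\bar t\rightsquigarrow{\uparrow}\pi(f\,\bar t)={\uparrow}\pi(r\gamma).$$
We conclude by Lemma 9(1) if $f$ is at object level, and by Lemma 9(3) and (4) if it is at type level.

*Case 3: otherwise.* Then $f\,\pi\bar t$ is harmless by (M4) for $M$, and (O1) applies. We conclude by Lemma 9(2) or (4). ∎

**Proposition 12.** *For every $k\le n$, every $k$-model is adequate.*

*Proof.* We use induction on $k$. The case $k=0$ is Lemma 7. Let $M$ be a $(k+1)$-model. Then $M'$ is adequate by Lemma 8 and the induction hypothesis, so Lemmas 9–11 apply. In particular, the assumption on calls in Lemma 10 always holds.

Let $f$ be the head of one of $\rho_1,\dots,\rho_{k+1}$, with $\tau(f)$ well-founded in $M$. By (I1), $f$ is typable in $\vdash_k$. Take $\bar v$ in $M$ with $v_j\in|T_j[\bar v]|$ for all $j$. For $j=1,2,\dots$ in turn, the type $T_j[{\uparrow}\bar v]$ is faithful by Lemma 10, and its image is equivalent to $T_j[\bar v]$. So ${\uparrow}v_j\in\|T_j[{\uparrow}\bar v]\|$ by Lemma 9(3).

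Thus $f\,{\uparrow}\bar v$ is admissible, hence good. If $U=\mathrm{Type}$, this term is a faithful type. Otherwise it belongs to $\|U[{\uparrow}\bar v]\|$, and $U[{\uparrow}\bar v]$ is faithful by Lemma 10. In both cases, Lemma 9(3) gives $f\,\bar v\in|U[\bar v]|$. So $f\in|\tau(f)|$, and Lemma 7 applies. ∎

The pair $\pi,{\uparrow}$ and the induction of Lemma 9(3) are in the spirit of reification and reflection in normalization by evaluation [2].

### 6.4 Proof of Theorem 6

Following Geuvers and Nederhof [7], fix an infinite context whose finite prefixes are well formed, and in which every type formed in a prefix has infinitely many variables. A term is *typed* if it is typable in some prefix. Up to renaming, every typable term is typed.

**Ranking the types.** We define an $n$-model. It has one extra constant $x^\circ$ for each variable $x$ of the context, and its equivalence is $\equiv$. A term $c\,\bar t$ is rigid if $\bar t\equiv\bar q\gamma$ for some subpattern $c\,\bar q$ and some $\gamma$.

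This is the only place where we use the absence of inner overlaps. Together with linearity, it implies that every reduct of an instance of a subpattern is an instance of that subpattern. Suppose that an instance $c\,\bar p\theta$ of a left-hand side were rigid. By confluence, $\bar p\theta$ and $\bar q\gamma$ would have common reducts. These would give a common instance of $c\,\bar p$ and $c\,\bar q$, that is, an inner overlap. This proves (M2).

Hence rigid terms only reduce in their arguments, and (M3) follows from confluence. So does (M4), since a saturated term matching no rule never reduces at the head, whatever it is applied to. Axiom (M1) is clear.

By Proposition 12, this model is adequate. Each $x^\circ$ is harmless. By induction along the context, the substitution $x\mapsto x^\circ$ therefore satisfies every prefix. So each typed $A:\mathrm{Type}$ has a rank, that of $A^\circ$, which is invariant under conversion. Moreover, every typed $u:B$ satisfies $u^\circ\in|B^\circ|$. Consequently, if $A$ is convertible to a typed product $(x:B)\to C$, then $B$ and all the types $C[u]$ with $u:B$ have smaller rank than $A$.

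**Computability.** We can now use the method of Tait and Girard [8]. A typed term $t$ is *computable* if it terminates and, when it has a type $(x:B)\to C$, the term $t\,u$ is computable for all computable $u:B$. This is a definition by induction on the rank of the type for objects, and then on the number of products in the kind for type-level terms.

Equivalently, $t\,\bar u$ terminates whenever it is typed and the terms $\bar u$ are computable. With Lemma 3, we get the following properties.

- **(a)** Computable terms are closed under reduction and typed application.
- **(b)** A typed term that is neither an abstraction nor a partial application is computable if its one-step reducts are. Indeed, applying it to $\bar u$ creates no new redex, and we conclude by induction on the reductions of $\bar u$. In particular, variables are computable.
- **(c)** A typed term $\lambda x:B.\,v$ or $(x:B)\to v$ is computable if $B$ terminates and $v[u]$ is computable for all computable $u:B$. Taking a variable for $u$ shows that $v$ terminates. For an abstraction, we then apply (b) to $(\lambda x:B.\,v)\,u$, by induction on the reductions of $B$, $v$ and $u$.

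By induction on $t$, these properties give:

- **(d)** Let $t\gamma$ be typed, with $\gamma$ computable. Suppose that, for each call $g\,\bar u$ in $t$ and each extension $\theta$ of $\gamma$, the term $g\,\bar u\theta$ is computable whenever it is typed and its arguments are computable. Then $t\gamma$ is computable.

Consider the typed saturated terms with computable arguments. Put $f\,\bar t\succ f\,\bar t'$ if $\bar t'$ is obtained by one step in an argument. Also put $f\,\bar p\theta\succ g\,(\bar u\theta)\,\bar w$ for each rule $f\,\bar p\longrightarrow r$ and each call $g\,\bar u$ in $r$.

An infinite $\succ$-chain would contain infinitely many steps of the second sort. By SCT, it would give a sequence of reductions and infinitely many strict subterm steps, starting from a terminating term. This is impossible, so $\succ$ is well-founded.

We show by induction on $\succ$ that each such term $f\,\bar t$ is computable, using (b). Steps in the arguments are covered by the induction hypothesis. Let $\bar t=\bar p\gamma$, with reduct $r\gamma$, which is typed by Lemma 3. Each $x\gamma$ is either some $t_j$, or a terminating term whose type is an application of a type constant. So $\gamma$ is computable. For each typed instance of a call of $r$ with computable arguments, all its typed saturated completions by computable terms are computable by induction. Hence the instance itself is computable. By (d), so is $r\gamma$.

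It follows that every typed symbol is computable. By (a), and (d) with the identity substitution, every typed term is computable, and therefore terminates. ∎

## 7 Conclusion

For left-linear rules that overlap only at the root, incremental typing and confluence can replace the stratification of [6]. A function may then call, and partially apply, symbols whose types mention that function. This cannot be extended to all the systems with defined constructors allowed by the syntax of [5]: one inner overlap suffices to produce a loop, even when it comes from a rule between two constants.

Two cases remain open. Condition (I1) asks that left-hand sides be typable as they stand, which excludes the linearized rules on indexed families treated in [4]. We do not know whether Theorem 6 extends to them. Also, our example rewrites a pattern of an *earlier* rule by a *later* one. We do not know whether inner overlaps in the opposite direction alone can break termination.
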